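# A classification of structural Markov properties for decomposable graph laws, with a factorisation that allows control of clique boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural Markov property makes the two sides of a decomposition of a random decomposable graph independent. Specifying whether the intersection is a clique on each side gives six such properties, two of which have known factorisation theorems. We characterise the other four. Independence across the links of junction trees corresponds to a new conjugate family, in which the potential of a clique depends on how the other cliques meet it. Independence across cliques, known to be insufficient for clique–separator factorisation, in fact forces it on every graph with at least three cliques. When clique size is bounded by some $k\ge3$ and there are enough vertices, the six properties and their combinations define exactly five families of laws.

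*Some key words:* conditional independence, graphical model, hub model, junction tree, prior distribution, random graphs.

## 1 Introduction

A Bayesian analysis of a graphical model with unknown structure needs a prior on graphs, often restricted to decomposable graphs for the sake of computation. One principled way to choose it is to state which parts of the graph should be independent, and then find all the laws with that behaviour.

Byrne & Dawid (2015) required the two sides of every decomposition to be independent, and obtained the clique exponential family. Green & Thomas (2018) required this only when the intersection of the two sides is a clique of one specified side. They obtained the larger family of clique–separator factorisation laws, proposed earlier on modelling grounds by Bornn & Caron (2011). They also showed, by counting dimensions on four vertices, that it is not enough to require independence when the intersection is a clique of both sides. Later work, such as Olsson et al. (2019) and Elmasri (2022), has developed samplers for these laws. We know of no characterisation of any other property of this kind.

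The decompositions most often used in practice come from cutting a link of a junction tree. For these the intersection is a clique of neither side, so they are precisely the ones that Green and Thomas's definition leaves out. Which laws make the two sides of such a cut independent? More generally, what factorisation goes with each way of prescribing whether the intersection is a clique?

In this note we answer both questions. Two new factorisations appear. The one belonging to junction tree cuts keeps conjugacy and local computation, and can express preferences, such as for few relay vertices, that clique–separator laws cannot. Our starting point is the use of cross-over identities, as in the two papers above. The main new step is to find the graphs that these identities cannot simplify, and the relations that still hold among them.

## 2 Six structural Markov properties

### 2.1 Notation and terminology

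Standard facts about decomposable graphs can be found in Lauritzen (1996). Cliques are maximal complete sets. Separators are the intersections of adjacent cliques in a junction tree; they may be empty and are counted with multiplicity. The symbol $\subset$ denotes strict inclusion, and $S+u$ means $S\cup\{u\}$ with $u\notin S$.

Fix a set $V$ of $n$ vertices and an integer $k$ with $2\le k\le n$. Let $\mathfrak U_k$ be the set of decomposable graphs on $V$ whose cliques have at most $k$ vertices, so that $k=n$ imposes no restriction. A *law* is a strictly positive probability density $\pi$ on $\mathfrak U_k$.

We write $\langle C_1,\dots,C_r\rangle$ for the graph whose edges are the pairs lying within some $C_i$. Its vertex set is $V$ unless the context indicates otherwise. If $G$ has an edge, $G^\circ$ denotes $G$ with its isolated vertices removed. Each removal loses one singleton clique and one empty separator.

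A *covering pair* $(A,B)$ has $A\cup B=V$. We exclude the trivial cases $A=V$ and $B=V$. Put $S=A\cap B$. A *side* on $A$ is a decomposable graph on $A$, with cliques of size at most $k$, in which $S$ is complete. It is *closed* if $S$ is one of its cliques, and *open* otherwise. When $S=\emptyset$ every side is open.

The graphs in $\mathfrak U_k$ decomposed by $(A,B)$ are exactly the unions $H\otimes K$ of a side $H$ on $A$ and a side $K$ on $B$ (Byrne & Dawid, 2015, Proposition 3.1). Their cliques and separators are as follows.

* **(G1)** If $H$ and $K$ are open, the cliques are those of $H$ and of $K$. The separators are those of $H$ and of $K$, with one further copy of $S$.
* **(G2)** If $H$ is closed, the cliques are those of $K$ and those of $H$ other than $S$. The separators are those of $H$ and of $K$.

For (G1), link junction trees of $H$ and $K$ at cliques containing $S$. For (G2), merge the node $S$ of the first tree into a node of the second that contains it.

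### 2.2 Definitions

Say that a side has type $\mathsf c$ if it is closed, type $\mathsf o$ if it is open, and type $*$ in either case.

**Definition 1.** For $x,y\in\{\mathsf c,\mathsf o,*\}$, a law has property $M(x,y)$ if, for every covering pair for which the conditioning event is non-empty,
$$
G_A\perp\!\!\!\perp G_B\mid\{(A,B)\text{ decomposes }G,\ G_A\text{ has type }x,\ G_B\text{ has type }y\}.
$$

Since $M(x,y)$ and $M(y,x)$ coincide, there are six properties. The structural Markov property is $M(*,*)$. The weak and the even weaker properties of Green & Thomas (2018) are $M(\mathsf c,*)$ and $M(\mathsf c,\mathsf c)$. We call $M(\mathsf o,\mathsf o)$ the *separator Markov property*: by (G1), it conditions on $(A,B)$ arising from a link of some junction tree.

No other non-empty set of combinations of open and closed sides can be used when $n\ge3$. All four combinations occur when $|S|=1$, and independent variables must have a product support.

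Let $\ell=\log\pi$, shifted to vanish at the edgeless graph. Each conditioning event is a product set, so $M(x,y)$ is equivalent to the cross-over identities
$$
\ell(H\otimes K)-\ell(H'\otimes K)=\ell(H\otimes K')-\ell(H'\otimes K')\tag{1}
$$
for all covering pairs, all sides $H,H'$ of type $x$ on $A$, and all sides $K,K'$ of type $y$ on $B$. We say that any real function satisfying these linear identities has the property.

**Definition 2.** A graph is *exempt* from $M(x,y)$ if it occurs in none of the identities (1) with $H\ne H'$ and $K\ne K'$.

A property says nothing about the weights of its exempt graphs, so a factorisation theorem must in general set them aside.

### 2.3 Clique–boundary and cluster factorisations

A *clique–separator law* has the form $\pi(G)\propto\prod_C\phi_C/\prod_S\psi_S$, with products over the cliques and separators of $G$. The *clique exponential family* is the case $\phi=\psi$. Here and below all potentials are positive and finite.

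**Definition 3.** The *boundary* $\partial C$ of a clique $C$ of $G$ is the set of maximal members of $\{C\cap D: D\ne C\text{ a clique of }G\}$. A *clique–boundary law* has the form
$$
\pi(G)\propto\frac{\prod_C\phi_{C,\partial C}}{\prod_S\psi_S}.\tag{2}
$$
A *facet* of $C$ is a subset of size $|C|-1$. The law (2) is a *clique–facet law* if $\phi_{C,\partial C}$ depends only on $C$ and on which of its facets belong to $\partial C$.

In any junction tree, $\partial C$ consists of the maximal separators on the links at $C$.

**Definition 4.** A set $T$ is *deep* in $G$ if it is contained in a complete set of size $|T|+2$. Two cliques are *tied* if they have a common facet that is not deep. A *cluster* is a class $Q$ of cliques under the equivalence relation generated by ties, and $\delta Q$ is the set of deep facets of its members. A *cluster law* has the form
$$
\pi(G)\propto\frac{\prod_Q\phi_{Q,\delta Q}}{\prod_S\psi_S}.\tag{3}
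$$

A facet of $C$ belongs to $\partial C$ exactly when it is deep or is shared with another member of the cluster of $C$. Hence every clique–facet law is also a cluster law.

### 2.4 Main results

**Theorem 1.** *Let $\pi$ be a law on $\mathfrak U_k$, where $2\le k\le n$.*

1. *It has $M(\mathsf o,\mathsf o)$ if and only if it is proportional to a clique–boundary law on the graphs not exempt from that property.*
2. *It has $M(\mathsf c,\mathsf o)$ if and only if it is proportional to a cluster law on the graphs not exempt from that property.*
3. *It has $M(\mathsf c,\mathsf c)$ if and only if it is proportional to a clique–separator law on the graphs with at least three cliques.*
4. *Each of $M(\mathsf o,*)$ and $M(\mathsf c,*)$ holds if and only if $\pi$ is a clique–separator law.*
5. *It has $M(*,*)$ if and only if it lies in the clique exponential family.*

The statements about $M(\mathsf c,*)$ and $M(*,*)$ are the theorems of Green & Thomas (2018) and Byrne & Dawid (2015). We include them because they follow in a few further lines.

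The classification simplifies when cliques are small compared with the graph. Put $s_k=\binom{k}{\lfloor k/2\rfloor}$.

**Theorem 2.** *Suppose that $n>k+s_k$.*

1. *A law is separator Markov if and only if it is a clique–boundary law.*
2. *The properties $M(\mathsf c,\mathsf c)$, $M(\mathsf c,*)$ and $M(\mathsf o,*)$ are equivalent.*
3. *A law has both $M(\mathsf o,\mathsf o)$ and $M(\mathsf c,\mathsf o)$ if and only if it is a clique–facet law.*

With 200 vertices, for instance, Theorem 2 applies to every $k\le9$. We prove the theorems through five lemmas, the first of which deals with sufficiency.

**Lemma 1.** *Clique–boundary laws have $M(\mathsf o,\mathsf o)$, and cluster laws have $M(\mathsf c,\mathsf o)$. Clique–separator laws have all the properties except possibly $M(*,*)$, and clique exponential family laws have all six.*

*Proof.* We must write $\ell(H\otimes K)$ as a function of $H$ plus a function of $K$ on each conditioning event.

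Suppose both sides are open. The intersections of a clique $C$ of $H$ with the cliques of $K$ have a unique maximal member, $C\cap S$. So the boundary of $C$ in $H\otimes K$ does not depend on $K$. The same holds with the sides exchanged, and (G1) gives the first claim.

Suppose $H$ is closed and $K$ is open. Every proper subset of $S$ is deep in $K$, and every clique $C\ne S$ of $H$ has $C\cap S\subset S$. Thus no such $C$ is tied to a clique of $K$. A facet of $C$ is deep in $H\otimes K$ exactly when it is deep in $H$ or contained in $S$. A facet of a clique of $K$ is deep in $H\otimes K$ exactly when it is deep in $K$: if it lies in a clique $C\neq S$ of $H$, it is a proper subset of $S$. So the clusters on each side, with their deep facets, are determined by that side. Now (G2) gives the second claim.

For a clique–separator law, the product for $H\otimes K$ is the product for $H$ times that for $K$, divided by $\psi_S$ if both sides are open and by $\phi_S$ otherwise. Once one side is known to be open, or known to be closed, this divisor depends only on the other side. If $\phi=\psi$ it is constant. ∎

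The closed side $\langle S\rangle$ and the open sides $\langle S+u\rangle$ will be called *bare*. Every closed or open side contains a bare side of the same kind. For a property $M(x,\mathsf o)$ with $x\in\{\mathsf c,\mathsf o\}$, call $G$ *reducible* if $G=H\otimes K$ for sides of types $x$ and $\mathsf o$, neither of them bare.

**Lemma 2.** *Fix one of $M(\mathsf o,\mathsf o)$ and $M(\mathsf c,\mathsf o)$, and let $g$ be a function with that property.*

*(a) If $g$ vanishes on all irreducible graphs, it vanishes everywhere.*

*(b) If $g$ vanishes on all non-exempt irreducible graphs, it vanishes on all non-exempt graphs.*

*(c) Every exempt graph is irreducible, and every non-exempt irreducible graph has an isolated vertex.*

*Proof.* If $G=H\otimes K$ with neither side bare, use (1) with bare sides $H'$ and $K'$ contained in $H$ and $K$. This shows that $G$ is not exempt, and expresses $g(G)$ through three non-exempt graphs with fewer edges. Induction gives (a) and (b).

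Now let $G$ be irreducible with no isolated vertex. In any representation with the required types, one side is bare. Having no isolated vertex of $G$, that side must be open, with vertex set $S+u$. There is only one open side on this set, so $G$ is exempt. ∎

The isolated vertex in (c) gives room to move other vertices around.

**Lemma 3.** *Let $I$ and $W$ be finite sets with $|I|<|W|$. A function on the injections $I\to W$ is constant if it is unchanged whenever one value is replaced by an unused element of $W$.*

*Proof.* To reach a target injection, correct the values one at a time. If a wanted value is in use elsewhere, first replace it there by an unused element. ∎

A *star* is a graph
$$
\langle C,S_1+u_1,\dots,S_r+u_r\rangle,\tag{4}
$$
where $r\ge0$, $C\neq\emptyset$, the *pendant* vertices $u_i$ are distinct and outside $C$, and $\emptyset\ne S_i\subset C$. It has $1+n-|C|$ cliques. We call it an *antichain star* if $S_j\not\subseteq S_i$ whenever $i\ne j$.

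**Lemma 4.** *A graph irreducible for $M(\mathsf o,\mathsf o)$ is either an antichain star or a star $\langle S+u,S+v,T+w\rangle$ with $\emptyset\ne T\subseteq S$. An exempt graph with at least four cliques is an antichain star with no isolated vertex.*

*Proof.* The edgeless graph is a star with $|C|=1$. For any other irreducible $G$, cut a link of a junction tree of $G^\circ$, assigning the isolated vertices to either part. This gives two open sides, one of which must be bare. That part of the tree is therefore a single leaf $S+u$, where $S\ne\emptyset$ is the separator. As this holds for every link, $G$ has the form (4).

If $S_j\subseteq S_i$ with $i\ne j$, take $A=S_i+u_i+u_j$ and $B=V\setminus\{u_i,u_j\}$. Both sides are open and $G_A$ is not bare, so $G_B$ is bare. Hence $r=2$ and $|C|=|S_i|+1$, which is the second form.

Finally, consider a star with at least three vertices outside $C$, one of which, $z$, is isolated. Let $u$ be another, with neighbourhood $S$, possibly empty. Take $A=S+u+z$ and $B=V\setminus\{u,z\}$. Both sides are open and have at least two vertices outside $S$, so each can be replaced by a different open side. The star is therefore not exempt. Since a graph of the second form without isolated vertices has only three cliques, Lemma 2(c) gives the last claim. ∎

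**Lemma 5.** *Let $G$ have an edge and be irreducible for $M(\mathsf c,\mathsf o)$. Then the cliques of $G^\circ$ are either*

*(a) two cliques $T+a+b$ and $T+a'+b'$ with intersection $T$; or*

*(b) the members of a cluster $Q$, together with one clique $T+a_T+b_T$ for each $T\in\delta Q$, where $a_T$ and $b_T$ lie in no other clique.*

*Each clique displayed as $T$ plus two vertices, called an ear, is a cluster by itself and has no deep facet.*

*Proof.* In a junction tree of $G^\circ$, take any link whose separator $T$ is deep, and any clique $D\supseteq T$ with $|D|\ge|T|+2$. Cut the link, and let $U$ be the set of vertices outside $T$ in the part not containing $D$. Choose $a\in D\setminus T$, and put $A=(T+a)\cup U$ and $B=V\setminus U$.

The side $G_A$ is closed, because $a$ has no neighbour in $U$. It is not bare, because $U$ is non-empty and contains no isolated vertex. The side $G_B$ is open, so it must be bare. Thus $D$ is a leaf at one end of the chosen link, and $|D|=|T|+2$. Call the cliques arising in this way ears. An ear meets other cliques only within $T$, which gives the last assertion.

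If two ears are adjacent, we have (a). Otherwise, deleting the ears leaves a non-empty subtree with no deep separator. Adjacent cliques of this subtree are tied, so its cliques form a cluster $Q$ and have a common size $q$. The neighbour of an ear with separator $T$ is not an ear, so it has size $|T|+1$, and $T\in\delta Q$.

Conversely, a member of $\delta Q$ lies in a clique of size greater than $q$, which must be an ear. It is then contained in that ear's separator, and equals it because both have size $q-1$. Distinct ears have distinct separators, since every clique of size $|T|+2$ containing $T$ was shown to be an end of the chosen link. This gives (b). ∎

*Proof of Theorem 1.* Sufficiency follows from Lemma 1. For part 3, note that a graph with two closed sides has at least three cliques: $S$, a clique meeting $A\setminus S$, and a clique meeting $B\setminus S$.

For necessity, we construct log-potentials $\alpha=\log\phi$ and $\beta=\log\psi$ in each case. Any that are not specified are zero. Write $f=\sum\alpha-\sum\beta$ for the resulting function of the graph, and put $g=\ell-f$. By Lemma 1, $g$ has the property in question.

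*Part 1.* Fix a non-empty $S$ with $|S|\le\min(k-1,n-3)$. Consider a graph in which $u$ has neighbourhood $S$, the vertex $v$ is isolated, and $S$ is complete but not maximal after $u$ and $v$ are removed. By (1) with $A=S+u+v$ and $B=V\setminus\{u,v\}$, interchanging $u$ and $v$ changes $\ell$ by an amount $d_S(u,v)$ that does not depend on the graph.

For distinct $u,v,w\notin S$, write $\ell_{uv}=\ell\langle S+u,S+v\rangle$ and $\ell_{uvw}=\ell\langle S+u,S+v,S+w\rangle$. Then $d_S(u,v)=\ell_{vw}-\ell_{uw}$. So $d_S$ is antisymmetric and sums to zero around every triangle, and hence
$$
d_S(u,v)=\theta_S(v)-\theta_S(u)
$$
for some function $\theta_S$.

By Lemma 3, $\ell_{uv}-\theta_S(u)-\theta_S(v)$ is a constant $\kappa_2$. Likewise $\ell_{uvw}-\theta_S(u)-\theta_S(v)-\theta_S(w)$ is a constant $\kappa_3$, trivially so if $|V\setminus S|=3$. Adding $2\kappa_2-\kappa_3$ to $\theta_S$ makes the second constant twice the first. We can therefore choose $\theta_S$ and $\beta(S)$ so that
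$$
\begin{aligned}
\ell_{uv}&=\theta_S(u)+\theta_S(v)-\beta(S),\\
\ell_{uvw}&=\theta_S(u)+\theta_S(v)+\theta_S(w)-2\beta(S).
\end{aligned}\tag{5}
$$

Put $\beta(\emptyset)=0$ and $\alpha(C,\{\emptyset\})=\ell\langle C\rangle$, so that isolated vertices contribute nothing to $f$. For an antichain star $G$ as in (4), with $r\ge1$ and an isolated vertex, each $|S_i|$ is at most $\min(k-1,n-3)$. We put
$$
\alpha(C,\{S_1,\dots,S_r\})=\ell(G)-\sum_{i=1}^r\{\theta_{S_i}(u_i)-\beta(S_i)\}.\tag{6}
$$
The right-hand side is unchanged when some $u_i$ is interchanged with an isolated vertex. By Lemma 3 it does not depend on $u_1,\dots,u_r$, so the definition is consistent. By (5), it gives $\alpha(S+u,\{S\})=\theta_S(u)$.

In the star $G$, the boundary of $C$ is $\{S_1,\dots,S_r\}$ and that of $S_i+u_i$ is $\{S_i\}$. Hence $g$ vanishes on all antichain stars with an isolated vertex, and on the graphs appearing in (5).

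By Lemmas 2 and 4, it remains to treat $\langle S+u,S+v,T+w\rangle$ with $\emptyset\ne T\subset S$ and an isolated vertex $z$. Let $E=\langle S+u,S+v\rangle$. Form $E_w$, $E_z$ and $E_{wz}$ from $E$ by joining the indicated vertices to all of $T$. Identity (1), for $A=S+u+w$ and $B=V\setminus\{u,w\}$, gives
$$
g(E_w)-g(E)=g(E_{wz})-g(E_z).
$$
For $A=T+w+z$ and $B=V\setminus\{w,z\}$, it gives
$$
g(E_{wz})-g(E_z)=g\langle T+u,T+w,T+z\rangle-g\langle T+u,T+z\rangle=0.
$$
All the sides used are open. Since $g(E)=0$, we have $g(E_w)=0$, as required.

*Part 2.* The edgeless graph is exempt, since a closed side needs $S\ne\emptyset$ and an open side then has an edge. So let $G$ be as in Lemma 5, with an isolated vertex $z$, and define
$$
\lambda(G)=\ell(G)-\sum_{\text{ears }D}\ell\langle D\rangle .
$$
For an ear $T+a+b$, take $A=V\setminus\{b,z\}$ and $B=T+a+b+z$. Apply (1) to the closed sides $G_A$ and $\langle T+a\rangle$, and the open sides $\langle T+a+b\rangle$ and $\langle T+a+z\rangle$. This shows that $\lambda$ is unchanged when $b$ and $z$ are interchanged, and the same holds for $a$ and $z$. By Lemma 3, $\lambda(G)$ depends only on $T$ in case (a), and only on $(Q,\delta Q)$ in case (b).

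In case (a), put $\beta(T)=-\lambda(G)$. In case (b), the separators of $G^\circ$ are determined by $(Q,\delta Q)$, and we put
$$
\alpha(Q,\delta Q)=\lambda(G)+\sum_{S\text{ a separator of }G^\circ}\beta(S).
$$
This includes the case $G=\langle D\rangle$, which gives $\alpha(\{D\},\emptyset)=\ell\langle D\rangle$. In a graph with an edge, each isolated vertex is a cluster by itself. Give it log-potential $\beta(\emptyset)$, so that it cancels its empty separator. Then $g(G)=0$ in both cases, and Lemma 2 completes the argument.

*Part 3.* Put $\alpha(C)=\ell\langle C\rangle$. Following Green & Thomas (2018, Lemma 2), for incomparable sets $C,D$ of size at most $k$ consider
$$
\rho(C,D)=\ell\langle C,D\rangle-\alpha(C)-\alpha(D).
$$
Let $S=C\cap D$, suppose that $w\notin C\cup D$, and put $D'=S+w$. Take $A=C\cup D$ and $B=V\setminus(C\setminus S)$, whose intersection is $D$. The sides $\langle C,D\rangle$ and $\langle D\rangle$ on $A$, and $\langle D,D'\rangle$ and $\langle D\rangle$ on $B$, are all closed. So (1) gives
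$$
\ell\langle C,D,D'\rangle=\alpha(C)+\rho(C,D)+\ell\langle D,D'\rangle .
$$
The same argument applies with $D$ and $D'$ interchanged, and therefore $\rho(C,D)=\rho(C,S+w)$.

A second application replaces $C$ by $S+v$, for any $v\in D\setminus S$. The same replacement rule and Lemma 3 show that $\rho(S+v,S+w)$ is independent of $v$ and $w$. Thus we may define $\beta$ by
$$
\rho(C,D)=-\beta(C\cap D)\quad\text{whenever }C\cup D\ne V.\tag{7}
$$
As $\alpha(\{v\})=\beta(\emptyset)=0$, the function $g$ vanishes on each $\langle C\rangle$, and on each $\langle C,D\rangle$ with $C\cup D\ne V$.

For $G$ with at least three cliques, we now use induction on the number of non-singleton cliques. The case of at most two has just been covered. Otherwise take a leaf $C$ of a junction tree of $G^\circ$, with neighbour $D$. Another leaf has a vertex lying in no other clique, so $C\cup D\ne V$. With $A$ and $B$ as above, (1) gives
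$$
g(G)=g\langle C,D\rangle-g\langle D\rangle+g(G')=g(G'),
$$
where $G'$ is obtained by isolating the vertices of $C\setminus D$. This graph has one non-singleton clique fewer and still has at least three cliques, so $g(G')=0$.

*Parts 4 and 5.* Keep $\alpha$ and $\rho$ as in part 3.

Under $M(\mathsf c,*)$, part 3 applies. Let $C,D$ be incomparable with intersection $S$, and suppose $S+v\subset D$. Identity (1), with the closed sides $\langle C,S+v\rangle$ and $\langle S+v\rangle$ on $A=C+v$, and $B=V\setminus(C\setminus S)$, gives $\rho(C,D)=\rho(C,S+v)$. Hence (7) extends to $C\cup D=V$ whenever $|S|\le n-3$. A set $S$ of size $n-2$ is a separator of at most one graph, and we define $\beta(S)=-\rho(C,D)$ from its two cliques. Then $g=0$ everywhere.

Under $M(\mathsf o,*)$, take $A=V\setminus\{u\}$ and $B=S+u$, with $S\neq\emptyset$. By (1), joining an isolated vertex $u$ to a complete but non-maximal set $S$ changes $\ell$ by an amount depending only on $S$ and $u$. Evaluated at $\langle S+v\rangle$, this amount is $\alpha(S+u)+\rho(S+u,S+v)$. So $\rho(S+u,S+v)$ does not depend on $v$, nor by symmetry on $u$. Call it $-\beta(S)$, and put $\beta(\emptyset)=0$.

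Adding pendant vertices to $\langle C\rangle$ one at a time now shows that $g$ vanishes on every star. Since $g$ has $M(\mathsf o,\mathsf o)$, Lemmas 2(a) and 4 give $g=0$.

Under $M(*,*)$, the same change in $\ell$ can also be evaluated at $\langle S\rangle$, which gives $\beta(S)=\alpha(S)$. ∎

*Proof of Theorem 2.* We have $s_k\ge k\ge2$, so $n\ge k+3$ and every star has at least four cliques. By Lemmas 2(c) and 4, a graph exempt from $M(\mathsf o,\mathsf o)$ would be an antichain star with $r=n-|C|>s_k$. This is impossible by Sperner's (1928) theorem that an antichain of subsets of a $k$-set has at most $s_k$ members. Part 1 follows. Since $n>2k$, every graph has at least three cliques, and part 2 follows.

Clique–facet laws have both properties in part 3, by Lemma 1. Conversely, suppose both hold, and take the potentials constructed in part 1 of Theorem 1. Let $\Delta$ be a possible boundary of $C$, and let $T\in\Delta$ be non-empty with $|C\setminus T|\ge2$. Form an antichain star $G$ with centre $C$ and $\{S_1,\dots,S_r\}=\Delta$. Since $n>k+s_k$, this is possible and leaves an isolated vertex $z$. Let $w$ be the pendant vertex at $T$.

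Choose $a\in C\setminus T$, and put $A=T+a+w$ and $B=V\setminus\{w\}$. Apply (1) to the closed sides $\langle T+a,T+w\rangle$ and $\langle T+a\rangle$, and the open sides $G_B$ and $\langle C,T+z\rangle$. The effect of joining $w$ to $T$ is the same for these two open sides.

For the second, the effect is $\theta_T(w)-\beta(T)$. For the first it is this quantity plus $\alpha(C,\Delta)-\alpha(C,\Delta\setminus\{T\})$, where an empty boundary is read as $\{\emptyset\}$. Thus members of $\Delta$ that are not facets can be deleted without changing $\alpha$. ∎

### 2.5 Identifiability and dimension

Assume $n>k+s_k$. Multiply every potential of a clique or separator $X$ by $\gamma\prod_{v\in X}\gamma_v$, for positive constants $\gamma$ and $\gamma_v$. The cliques containing any given vertex form a subtree of a junction tree, so the product (2) changes only by a constant. We may therefore require $\psi_\emptyset=1$ and $\phi_{\{v\},\{\emptyset\}}=1$, in (2) and in each of its subfamilies.

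The remaining parameters are then identifiable. Indeed, (5) gives
$$
\theta_S(u)=\ell_{uv}+\ell_{uw}-\ell_{uvw},\qquad
\beta(S)=\ell_{uv}+\ell_{uw}+\ell_{vw}-2\ell_{uvw},
$$
and the other potentials are recovered from $\ell\langle C\rangle$ and (6).

Let $m_j$ be the Dedekind number, which counts antichains of subsets of a $j$-set. Every antichain except the empty one and $\{C\}$ occurs as a boundary of $C$. The clique–separator, clique–facet and clique–boundary families therefore have dimension
$$
\sum_{j=2}^k b_j\binom nj+\sum_{j=1}^{k-1}\binom nj,
$$
with $b_j=1$, $2^j$ and $m_j-2$ respectively. The clique exponential family has dimension $\sum_{j=2}^k\binom nj$. For $k=3$ and $n=7$, the four dimensions in increasing order are 56, 84, 392 and 742.

Every tree on $V$ is exempt from $M(\mathsf c,\mathsf o)$. A closed and an open side would force $S$ to be a single vertex with no neighbour on the closed side, contradicting connectivity. Doubling the weight of one tree in the uniform law thus preserves $M(\mathsf c,\mathsf o)$. It destroys $M(\mathsf o,\mathsf o)$, from which no graph is exempt. Since also $m_3-2=18>2^3$, we obtain the following.

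**Corollary.** *If $k\ge3$ and $n>k+s_k$, the non-empty combinations of the six properties define exactly five families of laws. Three form a strictly increasing chain: the clique exponential, clique–separator and clique–facet families. The last of these is the intersection of the other two, the clique–boundary laws and the laws with $M(\mathsf c,\mathsf o)$, neither of which contains the other.*

Theorem 1 also gives the dimension of the even weaker property $M(\mathsf c,\mathsf c)$ when $k=n\ge3$. There are $1+(3^n-2^{n+1}+1)/2$ graphs with at most two cliques, and their weights are free. On the other graphs, the free parameters are a constant, the $\alpha(C)$ with $2\le|C|\le n-2$, and the $\beta(S)$ with $1\le|S|\le n-3$. These are identified as in the proof of part 3. After normalisation, the dimension is
$$
\frac{3^n+1}{2}+2^n-\binom n2-3n-3 .
$$
For $n=4$ this is 36, so the lower bound of Green & Thomas (2018) is exact.

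## 3 Some consequences for modelling and inference

### 3.1 Conjugacy

Suppose the likelihood of the graph is $\prod_Cp_C(x_C)/\prod_Sp_S(x_S)$, with positive marginal densities that do not depend on the graph. By Lemma 1 its logarithm satisfies every identity (1), so all six properties pass from prior to posterior. For a clique–boundary prior, the updated potentials are $\phi_{C,\Delta}\,p_C(x_C)$ and $\psi_S\,p_S(x_S)$.

### 3.2 Computation

Dependence on boundaries does not destroy locality. Deleting an edge $uv$ preserves decomposability exactly when the edge lies in a single clique $C$ (Frydenberg & Lauritzen, 1989). After such a deletion, choose cliques $D_u\supseteq C\setminus\{u\}$ and $D_v\supseteq C\setminus\{v\}$ of the new graph. Each is either an old clique or a subset of $C$.

Any other clique $D$ of the new graph is an old clique, and $D\cap C$ lies in $D_u$ or $D_v$. Its boundary is therefore unchanged. The prior ratio for the move involves clique potentials only at $C$, $D_u$ and $D_v$, and their boundaries can be read from their neighbours in a junction tree. So (2) can be used with the single-edge moves of the sampler of Green & Thomas (2013).

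### 3.3 Modelling

Clique–boundary laws arise when hub labels are unobserved. Consider a variant of the communication network of Green & Thomas (2018), in which only hubs relay messages and every shortest path must be usable. A vertex is interior to some shortest path exactly when it lies in more than one clique, so all such vertices must be hubs. Their number is
$$
h(G)=n-\sum_C\Bigl|\,C\setminus\bigcup_{T\in\partial C}T\,\Bigr| .
$$

Draw $G$ from a clique–separator law $\pi_0$, make each vertex a hub independently with probability $p\in(0,1)$, and condition on this requirement. The marginal law of the graph is
$$
\pi(G)\propto\pi_0(G)\,p^{h(G)},
$$
which has the form (2) and so is separator Markov.

For $n\ge4$ it does not have even $M(\mathsf c,\mathsf c)$. To see this, take an edge as the intersection, and attach one vertex from each side to one of its ends. Then $h=1$ if the same end is chosen and $h=2$ otherwise, which violates (1).

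The distinction matters for exchangeable priors. An exchangeable clique–separator law has potentials that can be taken to depend only on size, by averaging their logarithms over permutations. It therefore gives all trees on $V$ the same probability. The factor $p^{h(G)}$ makes a tree with one internal vertex $p^{3-n}$ times as probable as a given path, without saying in advance which vertex is the hub.

## 4 The separator Markov property with large cliques

The exempt graphs cannot be dropped from Theorem 1. Consider an antichain star with $r\ge3$ and no isolated vertex. By (G1), a decomposition into two open sides has some $S_i$ as its intersection. Removing $S_i$ leaves just two components, one of which is $\{u_i\}$, so the star is exempt from $M(\mathsf o,\mathsf o)$.

Permuting the pendant vertices gives $r!$ such graphs, whose weights can be chosen freely. Under (2), their log-weights have the form of a constant plus $\sum_i\alpha(S_i+u_i,\{S_i\})$. The sum of these values, weighted by the signs of the permutations, is zero. So some separator Markov laws are not clique–boundary laws. Such stars exist when $k\ge3$ and $n=k+s_k$, and the bound in part 1 of Theorem 2 is therefore sharp.

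This freedom concerns only the labelling, and it disappears for exchangeable laws. In that case, average the function $f$ of Theorem 1 over permutations of $V$. It keeps its form and still agrees with $\ell$ on the non-exempt graphs, and $\ell-f$ is now invariant.

A pair $(C,\Delta)$ with $|C|+|\Delta|=n$ and $|\Delta|\ge3$ occurs only at the centre of the stars just described. This is because each member of $\Delta$ needs its own branch of the junction tree, and each branch needs a vertex outside $C$. The stars with a given $(C,\Delta)$ are isomorphic, so one adjustment of $\alpha(C,\Delta)$ matches them all. By Lemma 4, an exchangeable separator Markov law therefore has the factorisation (2) on every graph with at least four cliques, whatever the values of $k$ and $n$.
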